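# Beating Uniform Sampling without Adaptivity in Sparse Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community detection in the sampling model of Yun and Proutiere. Nodes are assigned independently to a fixed number of communities, and any pair may be sampled repeatedly. A sample is positive with probability $p$ within a community and $q$ across communities. The parameters are known, $p\to0$, and $q/p\to\rho<1$. We ask how many samples are needed to reach a prescribed vanishing error, or exact recovery, when all pairs are chosen in advance. The Chernoff–Hellinger budget required by uniform sampling is optimal if and only if some community has relative size at most $1/3$. For two equally likely communities we find the optimal budget, with its leading constant, for every $\rho$. It is attained by repeatedly sampling either a perfect matching or a forest of six-node trees, and spreading the remaining samples. When $q/p\to0$, it is exactly $13/18$ of the Chernoff–Hellinger budget. The lower bounds hold for all non-adaptive designs.

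## 1. Introduction

When interactions in a network are costly to measure, the choice of measurements is part of the clustering problem. Yun and Proutiere (2014) formalized this with a budget of $T$ noisy samples of node pairs, repetitions being allowed. They compared uniformly random sampling with adaptive sampling. Their non-adaptive bounds are the same with and without replacement, and they remark that their lower bound is insensitive to how the pairs are randomly drawn.

In this paper, we determine how far their non-adaptive results can be improved by choosing the pairs freely. Before any outcome is seen, all nodes look alike, so an even allocation is the natural guess. For two communities of similar size, this guess is wrong.

To see why, take $q=0$. Suppose that a node is sampled equally often against both communities. If all its outcomes are negative, nothing is learned about it. If instead it is sampled more often against one community, silence points to the other. A fixed design cannot choose which community to favour. However, repeating a single partner creates an imbalance in *some* direction, and either direction is equally useful. The price is that these repetitions do not help to label the two partners as a group. We resolve this trade-off exactly for two equally likely communities.

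**Contributions.** We consider $n$ nodes with independent labels, drawn with fixed probabilities $\alpha_1\le\dots\le\alpha_K$. The parameters are known, $p\to0$, and $q/p\to\rho\in[0,1)$. The goal is to misclassify, with high probability, a proportion of nodes smaller than $e^{-L}$, where $L\to\infty$ and $L\le\log n$. Taking $L=\log n$ gives exact recovery. We write the budget as
$$T=\Big\lfloor t\,\frac{nL}{(\sqrt p-\sqrt q)^2}\Big\rfloor .\tag{1}$$
Uniform sampling requires $t\ge\tau_U$, where $\tau_U$ is given by the Chernoff–Hellinger divergence. For two equally likely communities, $\tau_U=1$.

*a. Fundamental limits.* For two equally likely communities, every non-adaptive design requires $t\ge\tau(\rho)$. The constant $\tau(\rho)\in[13/18,1)$ is defined in (6), and $\tau(0)=13/18$. Testing one node at a time does not give this bound. The proof also uses constraints on groups of nodes.

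*b. Optimal designs.* In the same setting, every $t>\tau(\rho)$ suffices, with an explicit design and a linear-time algorithm. For example, let $p=A\log n/n$, $q=B\log n/n$ and $T=\binom n2$. If every pair is sampled once, the exact recovery threshold is $(\sqrt A-\sqrt B)^2=2$. Under the best fixed allocation of the same number of samples, it is $(\sqrt A-\sqrt B)^2=2\tau(B/A)$.

*c. When uniform sampling can be beaten.* For any $K$, the optimal constant equals $\tau_U$ if $\alpha_1\le1/3$, and is strictly smaller otherwise. We do not determine its value when $1/3<\alpha_1<1/2$.

**Related work.** Sampling every pair once gives the stochastic block model. Its exact recovery threshold was found by Abbe, Bandeira and Hall (2016) and Mossel, Neeman and Sly (2015). Abbe and Sandon (2015) treated general communities through the Chernoff–Hellinger divergence. Zhang and Zhou (2016) and Yun and Proutiere (2016) obtained sharp error exponents. All these results keep the uniform design.

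Other measurement graphs have also been analysed. Chen, Suh and Goldsmith (2016) give recovery conditions for general graphs and noise, which are tight up to constants on homogeneous graphs. For symmetric noise, Chen, Kamath, Suh and Tse (2016) show that rings of sufficiently large radius have the same sharp sample complexity as the complete graph. Our gain comes from asymmetric noise, for which the Chernoff exponent can exceed the Bhattacharyya exponent. That distinction is classical in coding theory (Shannon, Gallager and Berlekamp, 1967).

Adaptivity is known to improve on uniform sampling. Yun and Proutiere (2019) found the optimal adaptive exponent under bounded likelihood ratios, and Basu et al. (2026) proved adaptive gains for neighbourhood queries. To our knowledge, neither a non-adaptive improvement of the Chernoff–Hellinger budget nor the optimum over designs was known in the present model.

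## 2. Models and Objectives

The labels $\sigma_v\in\{1,\dots,K\}$ of the $n$ nodes are independent, with $\mathbb P(\sigma_v=k)=\alpha_k$. Here $K\ge2$ and $0<\alpha_1\le\dots\le\alpha_K$ are fixed. (Yun and Proutiere (2014) fix the community sizes. We use independent labels, as in their later work.) Given the labels, samples are independent Bernoulli variables, with mean $p$ if the two labels agree and $q$ otherwise. Throughout, we assume that
$$p\to0,\qquad q/p\to\rho\in[0,1),\qquad L\to\infty,\qquad L\le\log n.\tag{A}$$
We denote by $\varepsilon$ the proportion of misclassified nodes, minimized over permutations of the labels.

### 2.1 Sampling strategies

A *design* specifies the number $N_{vv'}$ of samples of each pair, with total at most $T$. It may be random, but is chosen independently of the labels and before any outcome is seen. Uniform sampling with replacement (URS-1) is one example. Another is URS-2, which samples without replacement and starts afresh when all pairs are exhausted.

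Let $\tau^\star$ be the infimum of the constants $t$ for which, with budget (1), some sequence of designs and algorithms satisfies $\mathbb P(\varepsilon<e^{-L})\to1$.

We view a design as a weighted graph, in which each sample has weight
$$\gamma=\frac{(\sqrt p-\sqrt q)^2}{2L}.$$
The budget constraint then says that the average weighted degree is at most $t$.

### 2.2 The exponent of a test

For $0<s<1$ and $x,y\ge0$, define
$$\phi(s)=1-s+s\rho-\rho^s,\qquad \psi(s)=\frac{\phi(s)}{\phi(1/2)},\qquad C(x,y)=\sup_{0<s<1}\{x\psi(s)+y\psi(1-s)\}.$$
Consider two labelings. Suppose that samples of total weight $x$ are within communities under the first only, and samples of total weight $y$ under the second only. Then $LC(x,y)$ is, to first order, the Chernoff information between them.

The function $\phi$ is positive and concave, with $\phi(1/2)=(1-\sqrt\rho)^2/2$ and $\phi'(1/2)<0$. In particular, $p/\gamma\sim L/\phi(1/2)$ and $\psi(s)+\psi(1-s)\le2$. The function $C$ is symmetric, convex and homogeneous. It is non-decreasing and 2-Lipschitz in each variable, and
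$$x+y\le C(x,y)\le2\max(x,y),\tag{2}$$
where the first inequality is strict unless $x=y$. The Chernoff–Hellinger constant is
$$\tau_U=1/C(\alpha_1,\alpha_2).$$

The total weight needed by a test with imbalance $z=x-y$ is
$$f(z)=\inf_{0<s<1}\frac{2-z\,(\psi(s)-\psi(1-s))}{\psi(s)+\psi(1-s)}.\tag{3}$$
More precisely,
$$C(x,y)\ge1\iff x+y\ge f(x-y).\tag{4}$$
For $\rho>0$, this holds because the supremum and the infimum are attained. For $\rho=0$, it holds because $C(x,y)=2\max(x,y)$ and $f(z)=1-|z|$.

By (3), $f$ is even, concave and 1-Lipschitz, with $f(0)=1$. Since $\psi'(1/2)\ne0$, we have $f(z)<1$ for $z\neq0$. Let $a,b,c$ be the unique positive solutions of
$$f(a)=a+\tfrac12,\qquad f(b)=2b,\qquad f(c)=2b+c,\tag{5}$$
and set
$$\tau(\rho)=\min\Big\{a+\frac12,\ 2b+\frac c3\Big\}.\tag{6}$$
The properties of $f$ give $\frac14\le a<\frac12$, $\frac13\le b<\frac12$ and $\frac12-b\le c\le \frac b2$. Hence $13/18\le\tau(\rho)<1$. At $\rho=0$ we have $(a,b,c)=(\frac14,\frac13,\frac16)$, so $\tau(0)=13/18$.

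## 3. Lower Bounds

This section gives limits that hold for every clustering algorithm. The proofs are in Appendix A.

### 3.1 Two equally likely communities

**Theorem 1.** *Assume (A), $K=2$ and $\alpha_1=1/2$. If $t<\tau(\rho)$, then every sequence of designs with budget (1), and of clustering algorithms, satisfies*
$$\liminf_{n\to\infty}\mathbb P(\varepsilon\ge e^{-L})>0.$$

The design may have hubs, arbitrary multiplicities and arbitrary local structure. We show that it always contains linearly many disjoint sets of bounded size whose labels, with probability bounded away from zero, are hard to distinguish from their reversal. To find these sets, we contract heavy links and partition what remains into stars. Stars with one leaf give the first term in (6), and stars with two leaves give the second.

### 3.2 A small community, or uniform sampling

**Theorem 2.** *Assume (A) and $t<\tau_U$. With budget (1), every clustering algorithm satisfies $\liminf_n\mathbb P(\varepsilon\ge e^{-L})>0$ in each of the following cases:*

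*(i) $\alpha_1\le1/3$ and the design is arbitrary;*

*(ii) $\alpha$ is arbitrary and the design is URS-1 or URS-2.*

Case (i) includes all models with $K\ge3$. There, a repeated partner may lie in a third community, and then it is useless for separating the first two. With two unequal communities, evenly spread samples already have an imbalance, which a repeated partner may cancel.

## 4. Algorithms

We now construct designs that match Theorem 1 and Theorem 2(i). The proofs are in Appendix B.

### 4.1 Sampling from a pattern

A *pattern* consists of $m$ nodes, edge weights $w_{ij}\ge0$, and *spread weights* $u_i\ge0$. The spread weight of a node is shared among many partners outside its copy of the pattern. The *cost* of the pattern is its average degree,
$$\frac1m\Big(2\sum_{i<j}w_{ij}+\sum_iu_i\Big).$$
For two labelings $\sigma,\sigma'$ of the pattern, let
$$x(\sigma,\sigma')=\sum_{i<j}w_{ij}\mathbf 1\{\sigma_i=\sigma_j,\ \sigma'_i\ne\sigma'_j\}+\sum_{i:\,\sigma_i\ne\sigma'_i}u_i\,\alpha_{\sigma_i}.$$
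The pattern is *admissible* if $C(x(\sigma,\sigma'),x(\sigma',\sigma))\ge1$ whenever $\sigma\ne\sigma'$.

The algorithm below follows the usual scheme of a rough clustering followed by a local improvement. Its rough clustering uses the reference kernels of Yun and Proutiere (2014), sampled here non-adaptively. It has two constant parameters, $\nu>1$ and $\hat\rho\in(\rho,1)$.

**Algorithm 1: Pattern Partition**

1. **Sampling.** Set aside a kernel of $L^{1/3}+O(1)$ nodes. Divide the other nodes into copies of the pattern, arranged in a cycle. Let $D=\lceil L\min(L,p^{-1/2})\rceil$.
   - Sample every pair that meets the kernel $\lceil L^{1/3}/p\rceil$ times.
   - In each copy, sample the pair $ij$ exactly $\lceil\nu w_{ij}/\gamma\rceil$ times.
   - Pair node $i$ of each copy with node $i$ of the $2D$ nearest other copies. Sample each such pair $\lceil\nu u_i/(2D\gamma)\rceil$ times.
2. **Rough labels.** Declare a pair that meets the kernel *alike* if its empirical mean exceeds $(p+q)/2$. Use these decisions to split the kernel into $K$ groups, and choose one representative of each. If this fails, return any labeling. Give every other node the label $\tilde\sigma_v$ of the first representative declared alike to it, or label 1 if there is none.
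3. **Improvement.** Treat each copy separately, keeping the rough labels outside it. The score of a labeling of the copy is the sum of
$$\ell(X)=X\log(1/\hat\rho)-(1-\hat\rho)p$$
over the outcomes $X$ of the samples that meet the copy, avoid the kernel, and join equally labeled nodes. Output a labeling of maximum score. Kernel nodes keep their labels from Step 2.

**Theorem 3.** *Assume (A), and let $t$ exceed the cost of a fixed admissible pattern. For suitable $\nu$ and $\hat\rho$, and all large $n$, Pattern Partition respects the budget (1). It runs in time $O(T)$ and satisfies $\mathbb P(\varepsilon<e^{-L})\to1$.*

### 4.2 Optimal patterns

For two equally likely communities, we use two patterns.

- **Matching.** Two nodes are joined by an edge of weight $a$, and each has spread weight $1/2$. The cost is $a+1/2$.
- **H-tree.** Two centres are joined by an edge of weight $c$. Each centre is joined to two leaves of its own by edges of weight $b$. Each leaf has spread weight $b$, and the centres have none. The cost is $2b+c/3$.

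**Theorem 4.** *Assume (A).*

*(i) If $K=2$ and $\alpha_1=1/2$, then both patterns are admissible and $\tau^\star=\tau(\rho)$.*

*(ii) If $\alpha_1\le1/3$, then $\tau^\star=\tau_U$.*

*(iii) If $\alpha_1>1/3$, then $\tau^\star\le1/C(\frac13,\frac23)<\tau_U$.*

The saving in (i) is small at moderate values of $p/q$. Numerical evaluation of (6) gives the following values.

| $p/q$ | $20$ | $10^3$ | $10^6$ | $\infty$ |
|---|---|---|---|---|
| $\tau(\rho)$ | 0.985 | 0.934 | 0.856 | $13/18$ |
| Better pattern | Matching | Matching | Matching | H-tree |

The last column is the regime $q\ll p$ highlighted by Yun and Proutiere (2014). For two equal communities, their bounds place the error exponent of random sampling between $1/40$ and $2$, in units of $pT/n$. The Chernoff–Hellinger value is $1$. By Theorem 4, the best exponent that a non-adaptive design achieves with high probability is $18/13$.

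## 5. Conclusion

With sparse interactions and $q/p\to\rho<1$, a fixed design can improve on the Chernoff–Hellinger budget exactly when every community has relative size above $1/3$. For two equally likely communities, a pattern with at most six nodes is optimal among all designs. The optimal constant for $1/3<\alpha_1<1/2$ remains open, and our analysis does not cover dense interactions.

## Appendix A. Lower Bounds

### A.1 Proof of Theorems 1 and 2

Consider a weighted graph and a nonempty set $S$ of nodes. Let $\sigma^S$ be obtained from $\sigma$ by exchanging labels 1 and 2 on $S$. Let $x_S$ be the weight of the pairs whose labels agree under $\sigma$ but not under $\sigma^S$. Define $y_S$ with the roles reversed.

We say that $S$ is *weak under $\sigma$* if its labels lie in $\{1,2\}$ and $C(x_S,y_S)<1$. It is *$(M,\kappa)$-weak* if $|S|\le M$ and it is weak with probability at least $\kappa$ over the labels.

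**Lemma 5.** *Assume (A), and fix $M$, $\kappa>0$ and $\delta\in(0,1)$. Let $N$ be a deterministic design such that the graph with weights $\gamma N_{vv'}/(1-\delta)$ has at least $\kappa n$ disjoint $(M,\kappa)$-weak sets. Then $\mathbb P(\varepsilon\ge e^{-L})\ge\kappa\alpha_1^M/4-o(1)$, uniformly over such designs and all algorithms.*

**Lemma 6.** *Suppose that $\alpha_1=1/2$ and $\tau=\tau(\rho)$, or that $\alpha_1\le1/3$ and $\tau=\tau_U$. For every $t<\tau$ there are $M$ and $\kappa>0$ such that every weighted graph on $n$ nodes with average degree at most $t$ has at least $\kappa n$ disjoint $(M,\kappa)$-weak sets.*

For Theorems 1 and 2(i), choose $\delta$ with $t/(1-\delta)<\tau$. Condition on the design and apply the two lemmas.

For Theorem 2(ii), and for later use, we record an elementary fact.

**(F1)** Attach weights $z_j\ge0$, of total at most $Z$, to distinct nodes, and fix $\eta>0$. Call a node *heavy* if $z_j>\eta^2/(2KZ)$, and *light* otherwise. Prescribe any labels for the heavy nodes. With probability bounded below in terms of $\alpha,Z,\eta$, the heavy nodes have these labels and the light weight in every community is within $\eta$ of its mean.

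Indeed, the event concerning light nodes has probability at least $1/2$, by Chebyshev's inequality and a union bound. It is independent of the heavy nodes, which number at most $2KZ^2/\eta^2$.

Now choose $\delta$ and $t'$ with $t/(1-\delta)<t'<\tau_U$. In the graph $\gamma N/(1-\delta)$, a fixed positive proportion of the nodes have degree at most $t'$. Apply (F1) to the neighbours of such a node $v$, with $Z=t'$. If $v$ has no heavy neighbour, then with probability bounded below we have $\sigma_v=1$ and
$$C(x_{\{v\}},y_{\{v\}})\le C(\alpha_1t'+\eta,\alpha_2t'+\eta)\le t'/\tau_U+4\eta<1,\tag{7}$$
provided $\eta$ is small.

Under URS-1 and URS-2, the variance of $N_{vv'}$ is at most its mean. Therefore
$$\mathbb E\sum_{v'}(\gamma N_{vv'})^2\le\gamma t+t^2/(n-1)\to0 .$$
With high probability over the design, only $o(n)$ nodes have a heavy neighbour, and Lemma 5 applies. ∎

### A.2 Proof of Lemma 5

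**Step 1: one weak set.** Let $S$ be weak under $\sigma$, so that $x_S+y_S<1$ by (2). Consider the samples whose law differs under $\sigma$ and $\sigma^S$, and let $P$ and $Q$ be their two joint laws. Under $P$, there are $n_1=(1-\delta)x_S/\gamma$ such samples with mean $p$, and $n_2=(1-\delta)y_S/\gamma$ with mean $q$. Under $Q$ the means are exchanged. We claim that
$$\sum\min(P,Q)\ge e^{-(1-\delta)L-o(L)}.\tag{8}$$

If $\rho=0$, the all-zero outcome has probability at least $(1-p)^{\max(n_1,n_2)}(1-q)^{\min(n_1,n_2)}$ under both laws. This gives (8), because $p/\gamma\sim2L$ and $2\max(x_S,y_S)<1$.

If $\rho>0$, we use the tilting argument of Shannon, Gallager and Berlekamp. Let $Z(s)=\sum P^{1-s}Q^s$. Uniformly in $s$,
$$p^{1-s}q^s+(1-p)^{1-s}(1-q)^s=1-p\phi(s)+o(p).$$
Hence $\min_sZ(s)\ge e^{-(1-\delta)L-o(L)}$.

Since $Z$ is convex and $Z(0)=Z(1)=1$, it has a minimizer $s\in(0,1)$. Under $R=P^{1-s}Q^s/Z(s)$, the variable $\Lambda=\log(P/Q)$ has mean zero. It is an affine function, with bounded coefficients, of $O(L/p)$ independent Bernoulli variables with means at most $p$. Its variance is therefore $O(L)$. By Jensen's inequality,
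$$\sum\min(P,Q)\ge Z(s)\,\mathbb E_Re^{-|\Lambda|}\ge Z(s)\,e^{-O(\sqrt L)},$$
which proves (8).

**Step 2: many misleading sets.** Given a labeling $\sigma$ and the outcomes, call $S$ *misleading* if its labels lie in $\{1,2\}$ and $\sigma^S$ has likelihood at least that of $\sigma$. Call $S$ *exposed under $\sigma$* if, given $\sigma$, it is misleading with probability at least $e^{-(1-\delta/2)L}$.

By (8), for large $n$, a set that is weak under $\sigma$ is exposed under $\sigma$ or under $\sigma^S$. The prior probabilities of these labelings differ by a factor of at most $\alpha_1^{-M}$. Each of our disjoint sets is thus exposed with probability at least $\kappa'=\kappa\alpha_1^M/2$. It follows that, with probability at least $\kappa'/2$, a proportion at least $\kappa'/2$ of them are exposed.

Condition on such a labeling, and let $Y$ count the misleading sets in our family. Its conditional mean is at least
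$$\Gamma=\tfrac12\kappa\kappa'\,ne^{-(1-\delta/2)L}\to\infty.$$

We use the following case of Finner's (1992) inequality. If $F_j\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^2)^{1/2}$.

Each sample meets at most two of our sets. Taking $F_S=\exp(-\frac12\mathbf 1\{S\text{ is misleading}\})$ gives $\mathbb E[e^{-Y/2}\mid\sigma]\le e^{-\Gamma/4}$. Hence $\mathbb P(Y<\Gamma/4\mid\sigma)\le e^{-\Gamma/8}$. Removing the conditioning,
$$\mathbb P(Y\ge\Gamma/4)\ge\kappa'/2-o(1).\tag{9}$$

**Step 3: misleading sets prevent recovery.** Fix the outcomes, and let $\pi$ be the posterior law of the labels. Fix any labeling $\hat\sigma$, and put $r=ne^{-L}\ge1$. Let $\mathcal B$ consist of the labelings that are at Hamming distance less than $r$ from $\hat\sigma$ and have $Y\ge\Gamma/4$.

Each $\sigma\in\mathcal B$ agrees with $\hat\sigma$ on at least $\Gamma/4-r$ misleading sets $S$. For each of these, $\pi(\sigma^S)\ge\alpha_1^M\pi(\sigma)$. A given labeling arises as $\sigma^S$ in at most $r+1$ such ways, since $S$ must be one of the sets on which it differs from $\hat\sigma$. Therefore
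$$\pi(\mathcal B)\le\frac{r+1}{\alpha_1^M(\Gamma/4-r)}=o(1).$$
Applying this to the $K!$ relabelings of the output gives $\mathbb P(\varepsilon<e^{-L},\,Y\ge\Gamma/4)=o(1)$. Together with (9), this proves the lemma. ∎

### A.3 Proof of Lemma 6

**a) Three or more communities.** Fix $t'\in(t,\tau_U)$. At least $(1-t/t')n$ nodes have degree at most $t'$. For such a node $v$, prescribe label 3 for its heavy neighbours. By (F1), with probability bounded below, $\sigma_v=1$ and (7) holds. These singletons are the required sets.

**b) Two communities: contraction.** From now on $K=2$, so $\tau\le1$. Write the labels as signs, with mean $\mu=1-2\alpha_1$. For a set $S$, let
$$d(S)=\sum_{v\in S,\,v'\notin S}w_{vv'},\qquad z(S)=\sum_{v\in S,\,v'\notin S}w_{vv'}\sigma_v\sigma_{v'} .$$
By (4), $S$ is weak exactly when $d(S)<f(z(S))$.

Start with singleton *blocks*. The *link* between two blocks is the total weight joining them. While some link is at least $\tau/2$, merge its two blocks. Merging along a link of weight $w$ changes $\sum_B(\tau-d(B))$ by $2w-\tau\ge0$. At the end, all links are smaller than $\tau/2$, and this sum is at least $(\tau-t)n$.

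Discard the blocks with more than $M_0=\lceil2/(\tau-t)\rceil$ nodes. For a union $S$ of retained blocks, let $e(S)$ be its weight to the discarded nodes. Set $\tilde d(S)=d(S)+e(S)$, and let $\tilde z(S)$ be the sum $z(S)$ restricted to retained nodes.

Since $|z(S)-\tilde z(S)|\le e(S)$ and $f$ is 1-Lipschitz,
$$\tilde d(S)<f(\tilde z(S))\ \Longrightarrow\ S\text{ is weak}.\tag{10}$$
At most $n/M_0$ blocks were discarded, and their degrees sum to at least $\sum_Be(B)$. Thus
$$\sum_{B\text{ retained}}(\tau-\tilde d(B))\ge(\tau-t)n/2.\tag{11}$$

**c) Two communities with $\alpha_1\le1/3$.** Here $\mu\ge1/3$ and $\tau=\tau_U$. By (4) and continuity, $f(\mu\tau)=\tau$. Put $\eta_0=(\tau-t)/4$. By (11), at least $\eta_0n$ retained blocks have $d=d(B)<\tau-\eta_0$. We show that each is weak with probability bounded below.

Give all nodes of $B$ the sign $+$. Apply (F1) to the weights $z_j<\tau/2$ from $B$ to the individual nodes outside it. Take $Z=1$, and take $\eta$ so small that $2\eta<(1-\mu)\eta_0$ and all light weights are below $\tau/3$. Let $u$ be the total light weight. We claim that the heavy signs can be prescribed so that
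$$\Big|\mu u+\sum_{j\text{ heavy}}z_j\sigma_j\Big|\le\mu\tau+\mu(\tau-d).\tag{12}$$
At most two weights exceed $\mu\tau$, because $\mu\ge1/3$.

- If none does, start from $\mu u$ and give each successive heavy weight the sign opposite to the running sum. The sum stays in $[-\mu\tau,\mu\tau]$.
- If two do, give them opposite signs. They act as one weight smaller than $\tau/6$, and the previous argument applies.
- If only $z_1$ does, give it the sign $-$ and all other heavy weights the sign $+$. The sum is at most $d-2z_1\le\mu\tau$. It is at least
$$\mu d-(1+\mu)z_1\ge-\tfrac{1-\mu}2\tau-\mu(\tau-d)\ge-\mu\tau-\mu(\tau-d).$$

This proves (12). On the event in (F1), we obtain $f(z(B))\ge\tau-\mu(\tau-d)-2\eta>d$. So $B$ is weak.

**d) Two equally likely communities.** Here the signs are uniform, and
$$\tau=\tau(\rho)\le f(a)=a+\tfrac12\le3a.$$
We need a second elementary fact.

**(F2)** Suppose $h\ge1/4$, $|z_0|\le h$, $z_j\in[0,h]$ for $j\ge1$, and $\sum_{j\ge1} z_j\le3$. Then $|z_0+\sum_{j\ge1} z_j\sigma_j|\le h$ with probability at least an absolute constant $\kappa_0>0$.

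To see this, consider the signed sum of the weights that are at most $1/96$. Its variance is at most $1/32$. By Chebyshev's inequality and symmetry, with probability at least $1/4$ it has absolute value at most $1/4$ and its product with $z_0$ is non-positive. The other weights number at most 288, and can be signed one at a time against the running sum.

In the rest of the proof we consider retained blocks only. Call a link *big* if it exceeds $a$, and a block *poor* if $\tilde d(B)<\tau$. A *leaf* is a poor block that has exactly one big link, of weight $w$ say, and satisfies $\tilde d(B)\ge f(w)$.

A poor block that is not a leaf is weak with probability bounded below. Indeed, give its nodes a common sign. It has at most two big links, and (10) applies in each of the following cases.

- With no big link, (F2) gives $|\tilde z(B)|\le a$. Then $f(\tilde z(B))\ge f(a)>\tilde d(B)$.
- With two big links, their weights differ by less than $\tau-2a\le a$. Give the two neighbouring blocks constant and opposite signs. Then (F2) again gives $|\tilde z(B)|\le a$.
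- With one big link of weight $w$, we have $\tilde d(B)<f(w)$, and (F2) gives $|\tilde z(B)|\le w$.

Next, partition the blocks into *stars*. Two leaves that share their big link form a star, with either one as its centre. Every non-leaf is the centre of a star, which also contains the leaves whose big link goes to it. Let $k$ be the number of non-central blocks in a star. The *deficit* of the star is the sum of $\tau-\tilde d(B)$ over its $k+1$ blocks.

A star with $k\ge3$ has no positive deficit. If its leaves have big links $w_1,\dots,w_k$, its centre has degree at least $\sum_iw_i$. Since $f(w)+w$ is non-decreasing, the degrees of its blocks sum to at least
$$\sum_{i=1}^k(f(w_i)+w_i)\ge k(f(a)+a)\ge(k+1)\tau .$$
By (11), at least $(\tau-t)n/6$ stars therefore have $k\le2$ and positive deficit. It suffices to find, in each of them, a set that is weak with probability bounded below. If $k=0$, the centre is a poor non-leaf, and we are done.

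For $k\in\{1,2\}$, denote the centre by $B_0$ and the other blocks by $B_1,\dots,B_k$. Put $W=f(a)/2$, which exceeds every link. Define
$$h_i=\Big|\sum_{v\in B_i}\sum_{v'}w_{vv'}\sigma_{v'}\Big|,$$
where $v'$ ranges over the retained nodes outside the star.

**Lemma 7.** *Consider a star with $k\in\{1,2\}$, and fix the signs outside it so that $h_0\le W$. Suppose that $\tilde d(S)\ge f(\tilde z(S))$ for every nonempty union $S$ of its blocks and every assignment of one sign to each block. Then $\sum_{i=0}^k\tilde d(B_i)\ge(k+1)\tau$.*

In a star with positive deficit, $\tilde d(B_0)\le3$. So (F2) gives $h_0\le W$ with probability at least $\kappa_0$. On this event, Lemma 7 and (10) provide block signs under which some union of blocks is weak. There are at most seven unions. One of them is therefore $(3M_0,\ \kappa_02^{-3M_0}/7)$-weak. ∎

### A.4 Proof of Lemma 7

Let $g=1-f$. On $[0,\infty)$, this function is convex, vanishes only at 0, and has slopes in $[0,1]$. In particular, $g(x)+g(y)\le g(x+y)$. By (5),
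$$g(a)=\tfrac12-a,\qquad g(b)=1-2b,\qquad g(c)=1-2b-c.$$
Also $W=a+g(a)/2$, so $g(W)\le\frac32g(a)$. Set $\Sigma=\sum_{i=0}^k(1-\tilde d(B_i))$. We must prove that $\Sigma\le(k+1)(1-\tau)$.

For $i\ge1$, let $w_i\in(a,W]$ be the link from $B_i$ to the centre. Let $w'$ be the link between $B_1$ and $B_2$, with $w'=0$ if $k=1$. We can choose signs so that $|\tilde z(B_i)|=|w_i-h_i-w'|$.

If $h_i+w'>w_i$, this value is at most $\tilde d(B_i)-2w_i<a$. The hypothesis would then give $\tilde d(B_i)\ge f(a)$, although $B_i$ is poor. Hence
$$h_i\le w_i\quad\text{and}\quad1-\tilde d(B_i)\le g(w_i-h_i)\qquad(i\ge1).\tag{13}$$

**One leaf.** Write $w=w_1$ and $r=|h_0-h_1|$. The hypothesis, applied to the centre and to the whole star, gives
$$1-\tilde d(B_0)\le g(|w-h_0|),\qquad\Sigma\le1-2w+g(r).$$
If $h_0>w$, then $\Sigma\le g(w)+g(h_0-w)\le g(W)\le2g(a)$.

Otherwise $r\le\max(h_0,h_1)\le w$, and so $\Sigma\le g(w)+g(w-r)$. Adding the two bounds on $\Sigma$ gives
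$$2\Sigma\le2g(w)+1-2w\le2g(a)+1-2a=4g(a).$$
In both cases, $\Sigma\le2g(a)\le2(1-\tau)$.

**Two leaves.** Order the leaves so that $\Delta=w_1-w_2\ge0$. Suppose, for a contradiction, that
$$\Sigma>3(1-\tau)=\max\{3g(a),\ 2g(b)+g(c)\}.\tag{14}$$

*Step 1: three inequalities.* Giving the leaves opposite signs shows that $1-\tilde d(B_0)\le g(|h_0-\Delta|)$. On $[0,W]$, convexity gives $g(z)\le zg(W)/W$. With (13) and (14), we get
$$2g(W)<\Sigma\le\frac{g(W)}W\big(w_1+w_2-h_1-h_2+|h_0-\Delta|\big).$$
Since $W\ge w_1$, this forces $|h_0-\Delta|>\Delta+h_1+h_2$. Hence $\xi:=h_0-\Delta$ is positive, and $h_0>h_1+h_2$.

We can thus choose signs for which the whole star has $|\tilde z|=h_0-h_1-h_2\le\xi+\Delta$. Its degree $\tilde d$ is at most $3-\Sigma-2w_1-2w_2$. We also know that $\tilde d(B_0)\ge w_1+w_2+h_0=2w_1+\xi$. These facts give
$$\Sigma\le g(w_1)+g(w_2)+g(\xi),\tag{15}$$
$$\Sigma\le g(w_1)+g(w_2)+1-2w_1-\xi,\tag{16}$$
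$$\Sigma\le2-2w_1-2w_2+g(\xi+\Delta).\tag{17}$$

*Step 2: $g$ must be steep.* Put $e_i=w_i-a$, so that $0<e_2\le e_1\le g(a)/2$. Define two slopes in $[0,1]$:
$$\theta=\frac{g(\xi)}\xi,\qquad\lambda=\frac{g(w_2)-g(a)}{e_2}.$$
Average (15) and (16) with weights proportional to $1$ and $\theta$. Using $g(w_1)\le g(w_2)+e_1-e_2$ and $1-2w_1=2(g(a)-e_1)$, we obtain
$$3g(a)<\Sigma\le2g(a)+(2\lambda-1)e_2+e_1+\frac{2\theta}{1+\theta}(g(a)-e_1).$$
Therefore
$$(2\lambda-1)e_2>\frac{1-\theta}{1+\theta}(g(a)-e_1)\ge\frac{1-\theta}{1+\theta}\,e_2 .$$
It follows that
$$\lambda(1+\theta)>1,\qquad\text{and hence}\qquad\lambda>\tfrac12,\quad1-\lambda<\theta.\tag{18}$$

*Step 3: comparison with the H-tree.* Put $\beta_i=w_i-b$, $\zeta=\xi-c$ and $G=g(w_1)+g(w_2)-2g(b)$. Since $\Sigma>2g(b)+g(c)$, inequalities (15)–(17) give
$$G+g(\xi)-g(c)>0,\tag{19}$$
$$\zeta<G-2\beta_1,\tag{20}$$
$$g(c+\zeta+\beta_1-\beta_2)-g(c)>2(\beta_1+\beta_2).\tag{21}$$
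If $\beta_i\ge0$, then $g(w_i)-g(b)\le\beta_i$. If $\beta_i\le0$, convexity gives $g(w_i)-g(b)\le\lambda\beta_i$. Since $\beta_1\ge\beta_2$, there are three cases.

- *$\beta_1\le0$.* Then $G\le2\lambda\beta_1\le\beta_1$, and (20) gives $\zeta<-\beta_1$. Thus $g(\xi)-g(c)\le-\beta_1$, which contradicts (19).

- *$\beta_2\ge0$.* Then $G\le\beta_1+\beta_2$, and (20) gives $\zeta+\beta_1-\beta_2<0$. This contradicts (21).

- *$\beta_1>0>\beta_2$.* Then $G\le\beta_1-\lambda|\beta_2|$, and (20) gives $\zeta<-\beta_1-\lambda|\beta_2|$. In particular $\xi<c$, and convexity gives $g(c)-g(\xi)\ge\theta(\beta_1+\lambda|\beta_2|)$. By (19) and (18),
$$(1-\theta)\beta_1>\lambda(1+\theta)|\beta_2|>|\beta_2|.$$
On the other hand, $\zeta+\beta_1-\beta_2<(1-\lambda)|\beta_2|<\theta|\beta_2|$. So (21) gives $\beta_1<(1+\theta/2)|\beta_2|$. These two bounds are incompatible, because $(1-\theta)(1+\theta/2)\le1$.

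Every case is impossible, so (14) fails. ∎

## Appendix B. Pattern Partition

### B.1 Proof of Theorem 3

**Parameters and budget.** Choose $\nu>1$ so that $\nu$ times the cost is less than $t$. We have $D/L\to\infty$, $D\gamma\to0$ and $D=o(n)$. The kernel uses $O(nL^{2/3}/p)$ samples, and rounding adds $O(nD)$. Both are $o(T)$, so the budget is respected for large $n$. Each copy has a bounded number of labelings, which gives the running time.

For distinct labelings $\sigma,\sigma'$ of the pattern, write $x=x(\sigma,\sigma')$ and $y=x(\sigma',\sigma)$. By admissibility, some $s=s(\sigma,\sigma')\in(0,1)$ satisfies $\nu[x\phi(s)+y\phi(1-s)]>\phi(1/2)$.

Let $\hat\phi$ be $\phi$ with $\rho$ replaced by $\hat\rho$. There are finitely many pairs of labelings. We can therefore choose $\hat\rho\in(\rho,1)$ and $\delta>0$ so that, for all of them,
$$\nu[x\hat\phi(s)+y\hat\phi(1-s)]\ge(1+2\delta)\phi(1/2).\tag{22}$$

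**Rough labels.** By Chernoff's bound, each pairwise decision in Step 2 is wrong with probability $e^{-\Omega(L^{1/3})}$. With high probability, the kernel meets every community and all decisions within it are correct.

Condition on kernel labels and within-kernel outcomes for which this holds, and name the groups after their true communities. Outside the kernel, the pairs $(\sigma_v,\tilde\sigma_v)$ are then independent, and $\mathbb P(\tilde\sigma_v\ne\sigma_v)=o(1)$.

Fix a copy and a small constant $\eta>0$. Call the copy *typical* if, for each of its nodes and each $k$, a proportion at least $\alpha_k-\eta$ of the node's $2D$ outside partners have true and rough labels both equal to $k$. By Hoeffding's inequality, for large $n$ this fails with probability at most $mKe^{-D\eta^2}=o(e^{-L})$. In a typical copy, at most a proportion $K\eta$ of the outside partners of any node have a wrong rough label.

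**Improvement.** Condition further on all true and rough labels, with the copy typical. The samples used in Step 3 remain independent. For large $n$ we have $q\le\hat\rho p$. The inequality $1+z\le e^z$ then gives
$$\mathbb Ee^{-s\ell(X)}\le e^{-p\hat\phi(s)}\quad\text{if }\mathbb EX=p,\qquad\quad\mathbb Ee^{s\ell(X)}\le e^{-p\hat\phi(1-s)}\quad\text{if }\mathbb EX=q.$$
For either mean, $\mathbb Ee^{\pm s\ell(X)}\le e^{O(p)}$.

Let $\sigma$ be the true labeling of the copy, and let $\sigma'\ne\sigma$. The difference between their scores involves three kinds of samples.

- Samples that involve a wrong rough label. There are $O(\eta/\gamma)$ of them.
- Other samples counted by $\sigma$ only. They have mean $p$, and there are at least $(\nu x-O(\eta))/\gamma$ of them.
- Other samples counted by $\sigma'$ only. They have mean $q$, and there are at least $(\nu y-O(\eta))/\gamma$ of them.

By Markov's inequality, $\sigma'$ scores at least as much as $\sigma$ with probability at most
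$$\exp\Big(-\frac p\gamma\big\{\nu[x\hat\phi(s)+y\hat\phi(1-s)]-O(\eta)\big\}\Big).$$
By (22), this is at most $e^{-(1+\delta)L}$ for small $\eta$ and large $n$.

A union bound over $\sigma'$ shows that, given a correct kernel, each copy is mislabeled with probability $o(e^{-L})$. The conditional mean of $\varepsilon$ is thus $o(e^{-L})$, and Markov's inequality completes the proof. ∎

### B.2 Proof of Theorem 4

**(i)** Let two labelings of a pattern differ exactly on the nonempty set $S$. Then $d=x+y$ is the spread weight of $S$ plus the weight of the edges leaving $S$. Since $\alpha_1=\alpha_2$, the difference $z=x-y$ is a signed sum of those edge weights. By (4), we must check that $d\ge f(z)$. This is automatic when $d\ge1$.

For the matching, a single node has $|z|=a$ and $d=a+1/2=f(a)$. The whole pair has $d=1$.

For the H-tree, recall that $4b\ge1$ and $b\ge2c$.

- Suppose $S$ contains no centre. A single leaf has $|z|=b$ and $d=2b=f(b)$. Two or more leaves have $d\ge4b$.
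- Suppose $S$ contains both centres. Each leaf contributes $b$ to $d$, whether or not it lies in $S$. So $d=4b$.
- Suppose $S$ contains exactly one centre. If it also contains a leaf of the other centre, then $d\ge4b$. Otherwise $d=2b+c=f(c)$, and $z=\pm c+jb$ for an integer $j$. Hence $|z|\ge c$ and $f(z)\le d$.

Both patterns are admissible. Theorems 1 and 3 now give $\tau^\star=\tau(\rho)$.

**(ii)** The pattern consisting of one node with spread weight $\tau_U$ is admissible, because $C(\alpha_k,\alpha_l)\ge C(\alpha_1,\alpha_2)$ for $k\ne l$. Theorems 2(i) and 3 give $\tau^\star=\tau_U$.

**(iii)** Here $K=2$. By (2), the convex function $\beta\mapsto C(\beta,1-\beta)$ has its unique minimum at $1/2$. It is therefore strictly decreasing on $[0,1/2]$. Hence $\tau_3:=1/C(\frac13,\frac23)$ is smaller than $\tau_U$. Inequality (2) also gives $\tau_3\ge3/4$.

Take a 3-edge-connected cubic graph on $m$ nodes, such as a prism. Give every edge the weight $w=\tau_3/3$. Give one node spread weight 1, and the others none. Again let $S$ be the set on which two labelings differ.

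If $S$ contains the distinguished node, or at least four edges leave it, then $x+y\ge1$. Otherwise exactly three edges leave $S$, and $C(x,y)\ge C(w,2w)=1$. The pattern is thus admissible, with cost $\tau_3+1/m$. Since $m$ can be arbitrarily large, Theorem 3 gives $\tau^\star\le\tau_3$. ∎
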